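# Adaptive Stabilization With Unknown Unbounded Delays: A Sharp Threshold for Continuous Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers for systems with unbounded delays often contain a sign term, introduced to obtain finite time convergence. We ask whether it can be dropped when asymptotic convergence is enough, but no bound on the size of the delays is known. The plants are fully actuated, free of disturbances, and of linear growth with unknown constants. Each delay satisfies $t-\pi(t)\to\infty$ and $\dot\pi\le d$. A controller is called universal if it drives the state of every such plant to zero and keeps its own variables bounded. We prove that the threshold is $d=1$. For $d\le1$ and time-invariant Lipschitz delayed terms, a polynomial adaptive proportional-integral (PI) controller is universal. For $d>1$, no control that is a continuous function of the state, of a finite-dimensional compensator state and of monotone adaptive gains is universal, even for scalar linear plants with two $C^1$ delays. Controls of this kind that vanish at zero error already fail at $d=1$. In contrast, an adaptive linear term plus an arbitrarily small sign term works for every $d$. The results are applied to outer synchronization of complex networks.

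## I. Introduction

A basic aim of adaptive control is to stabilize a whole family of plants with one controller whose gains stay bounded. The prototype is
$$u=-kp,\qquad \dot k=\|p\|^2. \tag{1}$$
Smooth controllers of this kind tolerate a great deal of ignorance. They can handle an unknown control direction [1], [2]. For linear time-invariant plants it is enough to know the order of some stabilizing regulator [3]. Extensions cover classes of nonlinear time-varying plants [4] and retarded plants [5]; see the survey [6].

For a time-varying state delay $\pi(t)$, two kinds of information are commonly used. The first is a rate bound $\dot\pi\le d<1$. It permits the Lyapunov–Krasovskii term $(1-d)^{-1}\int_{t-\pi(t)}^t\|p\|^2$, which is lost at $d=1$; see [7]. The second is a bound on the size of the delay. Proportional delays were treated in [8]. Liu [9] allowed asynchronous, nondifferentiable and unbounded delays, using the weight $\mu(t)$ of $\mu$-stability theory [10]. His controller has a linear term, which brings the error into the unit ball, and a sign term, which then brings it to zero in finite time. His adaptive rules contain both $\mu(t)$ and a known envelope of the delays. An intermittent version for bounded delays is given in [11].

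In [9] the sign term serves only to make the convergence time finite. This suggests **Problem 1: "If no envelope of the delays is known, can a continuous controller with bounded gains still achieve asymptotic convergence?"**

The answer is no, which leads to **Problem 2: "Under which rate bounds $\dot\pi\le d$ does such a controller exist, and what form must it take?"**

The closest earlier results concern exogenous signals. A persistent disturbance can drive the gain in (1) to infinity [6, Sec. 1.1.1], and a dead zone repairs this at the price of a residual error [12]. For functional differential equations, Ryan and Sangwin [13] obtained practical tracking of arbitrary bounded Lipschitz references by continuous feedback, while their asymptotic tracking needs discontinuous feedback. Other limits of adaptation concern the nonlinearity of disturbed discrete-time plants [14], [15]. Our counterexamples have no reference, no disturbance and no nonlinearity, and each of them is stabilized by a constant gain. To our knowledge, neither problem has been considered before.

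The contributions are as follows. Throughout, the delays satisfy $t-\pi(t)\to\infty$.

**(1) An adaptive PI controller is universal for $d\le1$.** This holds for fully actuated plants of linear growth with Lipschitz delayed terms (Assumptions 1 and 2). No bound on the size of the delays is used. The proof is a small-gain argument in total variation (Theorem 1).

**(2) No continuous controller is universal for any $d>1$.** The excluded class (Definition 2) allows compensators of any finite order and arbitrary causal rules for monotone gains. Two $C^1$ delays suffice. Against time-invariant $C^1$ controllers they can even satisfy $|\dot\pi-1|\le\varepsilon$ (Theorem 2). For the one-delay model of [9], the same impossibility holds with a piecewise $C^1$ delay, provided the controller cannot settle at a nonzero error (Theorem 3).

**(3) The role of each control term is determined.** For scalar plants under Assumptions 1 and 2, universal controllers exist as follows (Theorem 4 and Corollary 1).

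| Controller | $d<1$ | $d=1$ | $d>1$ |
|---|---|---|---|
| continuous, with $u=0$ when $p=0$ | yes | **no** | **no** |
| continuous | yes | **yes** | **no** |
| sign term allowed | yes | yes | yes |

The bold entries are the main results. The others follow from known techniques, and we include short proofs.

Section II develops the theory. Section III applies it to networks, Section IV works out an example, and Section V concludes.

## II. Theory of Universal Adaptive Stabilization With Delay

### A. The model

Consider
$$\dot p(t)=f(t,p(t))+\sum_{l=1}^{\nu}g_l\big(h_l(t),p(h_l(t))\big)+u(t),\qquad t\ge0, \tag{2}$$
where $p(t),u(t)\in\mathbb R^m$ and $p=\varphi\in C([-\rho,0];\mathbb R^m)$ on $[-\rho,0]$. We call $h_l(t)=t-\pi_l(t)$ the *lag* of the delay $\pi_l$. Norms are Euclidean.

**Assumption 1.** The lags are Borel measurable, $-\rho\le h_l(t)\le t$, and $h_l(t)\to\infty$. The functions $f,g_l$ are continuous and locally Lipschitz in the second argument. For some unknown $L>0$,
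$$\|f(t,p)\|\le L\|p\|,\qquad \|g_l(s,p)\|\le L\|p\|.$$

**Assumption 2.** For every locally Lipschitz $p$ on $[0,\infty)$, the function $v_l(s)=g_l(s,p(s))$ is locally absolutely continuous, and $\|\dot v_l\|\le L(\|p\|+\|\dot p\|)$ a.e.

Assumption 2 holds whenever $g_l$ is independent of $s$ and $L$-Lipschitz.

For $d\ge0$, let $\mathcal D_d$ be the set of delays allowed by Assumption 1 such that
$$\pi(t)-\pi(s)\le d\,(t-s),\qquad t\ge s\ge0 .$$
This is the meaning of $\dot\pi\le d$ for nonsmooth delays. It permits downward jumps, as in sampled-data systems. A delay lies in $\mathcal D_1$ exactly when its lag is nondecreasing, that is, when past values arrive in their original order.

**Definition 1.** A controller is *universal* for a family of plants if, for each plant and each initial function, every maximal closed-loop solution is global and bounded, controller variables included, and satisfies $p(t)\to0$.

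We write $w(t)$ for the sum in (2) and $f$ for $f(t,p(t))$. With
$$M(t)=\max\Big\{1,\sup_{-\rho\le s\le t}\|p(s)\|\Big\},\qquad \Lambda=(\nu+1)L,$$
we have $\|f+w\|\le\Lambda M(t)$. We also use Barbălat's lemma: a uniformly continuous function whose integral over $[0,t]$ has a finite limit tends to zero.

**Lemma 1.** Let $p$ be locally absolutely continuous on $[0,T^*)$, where $T^*\le\infty$. If $\|\dot p(t)\|\le CM(t)$ a.e. and $\int_0^{T^*}(\|p\|-1)_+^2\,dt<\infty$, then $p$ is bounded.

*Proof.* Otherwise there are times $t$ with $\|p(t)\|=M(t)=R$ for arbitrarily large $R>4M(0)$. Let $s\in(0,t)$ be the last time with $\|p(s)\|=R/2$. On $[s,t]$ we have $\|\dot p\|\le CR$ and $\|p\|-1\ge R/4$. Hence $t-s\ge1/(2C)$, and the integral is at least $R^2/(32C)$. This is a contradiction. ∎

### B. A universal PI controller for $d\le1$

**Theorem 1.** The controller
$$u=-k(2p+z),\qquad \dot z=kp,\qquad \dot k=\|p\|^2, \tag{3}$$
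with any $z(0)\in\mathbb R^m$ and $k(0)>0$, is universal for the plants (2) that satisfy Assumptions 1 and 2 and have all delays in $\mathcal D_1$.

*Proof.* We may take the lags right-continuous. This changes them at countably many points and does not affect solutions.

**Phase I: the solution is global and $(p,z)$ is bounded.** The vector $x=(p,z)$ satisfies
$$\dot x=k\left[Ax+\begin{pmatrix}(f+w)/k\\0\end{pmatrix}\right],\qquad A=\begin{pmatrix}-2I&-I\\ I&0\end{pmatrix}.$$
The matrix $A$ is Hurwitz and $k$ is nondecreasing. Variation of constants in the time $\int k\,dt$ gives a constant $C_0$, depending only on $A$, such that
$$\|x(t)\|\le C_0\|x(T)\|+\frac{C_0\Lambda}{k(T)}M(t),\qquad t\ge T\ge0 . \tag{4}$$

If $k(T)\ge2C_0\Lambda$ for some $T$, then $M(t)\le M(T)+C_0\|x(T)\|+M(t)/2$, so $M$ is bounded.

Otherwise $k$ is bounded, so $\int\|p\|^2<\infty$. Moreover, (4) with $T=0$ and equation (2) give $\|\dot p\|\le CM(t)$ for some $C$. Lemma 1 shows that $M$ is bounded.

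In both cases $x$ is bounded by (4). Thus $k$ grows at most linearly, the solution is global, and $w$ is bounded.

**Phase II: $k$ is bounded and $p\to0$.** Suppose that $k\to\infty$. Choose $T$ such that all $h_l(T)\ge0$ and $\kappa:=k(T)\ge1+12\nu L$. Below, $C$ denotes constants independent of $t\ge T$. Put
$$X=\int_T^t(\|p\|+\|\dot p\|)\,ds,\qquad \Omega=\operatorname{Var}(w/k;[T,t]),$$
where Var is total variation.

A nondecreasing change of time cannot increase variation. By Assumption 2,
$$\operatorname{Var}(w;[T,t])\le\sum_l\operatorname{Var}(v_l;[0,t])\le C+\nu LX .$$
Since $1/k$ is positive and nonincreasing,
$$\Omega\le\frac{\operatorname{Var}(w;[T,t])+\sup\|w\|}{\kappa}\le C+\frac X{12}. \tag{5}$$

Define $y=w/k-z-p$. From (2) and (3),
$$\dot p=-kp+ky+f,\qquad dy=-ky\,dt-f\,dt+d(w/k), \tag{6}$$
where the second equation is an identity of measures on $(T,\infty)$. Set
$$P=\int_T^tk\|p\|\,ds,\qquad Y=\int_T^tk\|y\|\,ds,\qquad \Phi=\int_T^t\|f\|\,ds .$$
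Then $\Phi\le LP/\kappa\le P/4$.

The kernel $E(r,s)=\exp(-\int_s^rk)$ satisfies $\int_s^\infty k(r)E(r,s)\,dr\le1$. Variation of constants in (6), followed by Fubini's theorem, therefore gives
$$Y\le\|y(T)\|+\Omega+\Phi,\qquad P\le\|p(T)\|+Y+\Phi .$$
Hence $P\le C+2\Omega$, $\Phi\le C+\Omega/2$ and $Y\le C+3\Omega/2$. The first equation of (6), together with $k\ge1$ and (5), yields
$$X\le2P+Y+\Phi\le C+6\Omega\le C+X/2 .$$

Thus $X$ is bounded in $t$, and $p\in L^1$. As $p$ is bounded, $\int_0^\infty\|p\|^2<\infty$. This contradicts $k\to\infty$.

So $k$ is bounded, $p\in L^2$, and $\dot p$ is bounded. Barbălat's lemma gives $p\to0$. ∎

**Remark 1.** A slowly increasing lag stretches a short piece of the past over a long interval. This can enlarge its $L^2$ norm without limit, but it cannot enlarge its variation. The integrator makes the loop respond to the variation of $w$.

### C. No continuous controller for $d>1$

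Fix $a\in\mathbb R$, which the controller may know. We use two scalar cases of (2), both with $\rho=1$:
$$\dot p(t)=ap(t)+b\,[\,p(h_1(t))-p(h_2(t))\,]+u(t), \tag{7}$$
$$\dot p(t)=ap(t)+b\,p(h(t))+u(t). \tag{8}$$

**Definition 2.** A *continuous controller* has the form
$$u=H(p,z,k),\qquad \dot z\in F(t,p,z,k),\quad z(0)=z_0,\qquad k=K[p], \tag{9}$$
where $z$ and $k$ are finite-dimensional and the following conditions hold.

- $H$ is continuous.
- $F$ may be set-valued or discontinuous. It is bounded on $[0,\infty)\times B$ for each bounded set $B$.
- $K$ is any rule that determines $k(t)$ from $p|_{[0,t]}$. For continuous $p$, the components of $k$ are continuous and nondecreasing.

The controller is *proportional* if $H(0,z,k)\equiv0$. It is *smooth* if it reads $u=H(p,z)$, $\dot z=F(p,z)$ with $H,F\in C^1$; any adaptive gains are then components of $z$.

A *run* with a piecewise continuous input $w$ is a solution of (9) together with
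$$\dot p=ap+w(t)+u,\qquad p(0)=1 . \tag{10}$$
We include in Definition 2 the usual continuation property. For each input on $[0,\infty)$, every run on $[0,T]$, $T\ge0$, extends to a *complete* run, meaning one that is either global or becomes unbounded in finite time. Uniqueness is not required. A *bounded run* is a global run along which $(p,z,k)$ is bounded.

Definition 2 includes (1), (3), Nussbaum controllers and the super-twisting controller [16]. It also includes gain rules with weights $\mu(t)$ and running suprema of the measured error, as in [9], once the sign function in $u$ is replaced by a continuous function.

**Lemma 2.** Along a bounded run with bounded input, $p$ and $z$ are Lipschitz and $u$ is uniformly continuous.

*Proof.* The derivatives $\dot p$ and $\dot z$ are bounded. The gain $k$ is continuous and convergent, hence uniformly continuous. Finally, $H$ is uniformly continuous on bounded sets. ∎

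Fix any $b_0\ne0$. Each of the following two failures rules out universality.

**(F1)** For some $b$, some delays and some initial function, there is a bounded global solution with $p(t)\not\to0$.

**(F2)** For $b=b_0$, some delays and some initial function, there is a solution along which $(p,z,k)$ is unbounded.

**Theorem 2.** Let $0<\varepsilon<1$, and consider the plants (7).

(A) Every continuous controller exhibits (F1) or (F2) with $C^1$ delays in $\mathcal D_{1+\varepsilon}$.

(B) Every smooth controller exhibits (F1) or (F2) with $C^1$ delays that satisfy Assumption 1 and $|\dot\pi_i-1|\le\varepsilon$.

The idea is that a lag which can move backwards may reread one piece of the past indefinitely, and so imitate a disturbance. It must eventually leave that piece, because $h_i\to\infty$, but it can first wait for the controller variables to become large. This waiting argument is modelled on Gold's diagonal argument in learning theory [17].

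*Proof.* Exchanging $h_1$ and $h_2$ if necessary, we assume $b_0>0$. Call a lag *admissible* if it is $C^1$, satisfies $-1\le h(t)\le t$, and has $\dot h\ge-\varepsilon$ in case (A) or $|\dot h|\le\varepsilon$ in case (B). We need three constructions.

*Pulses.* In case (A), let $\psi(t)=1-t$ on $[0,1]$ and $\psi=0$ elsewhere. In case (B), let $\psi(t)=(1-|t-1|)_+$. Thus $\psi$ has a jump at $0$ in case (A) and a corner there in case (B).

Let $\chi$ be a smooth probability density supported in $(0,1)$. Put $\psi_j=\psi*\chi_j$, where $\chi_j(t)=j\chi(jt)$. Then $\psi_j$ is smooth and supported in $(0,3)$, with $0\le\psi_j\le1$ and $\dot\psi_j\ge-1$. In case (B) also $|\dot\psi_j|\le1$. Moreover $\psi_j\to\psi$ locally uniformly on $\mathbb R\setminus\{0\}$, and uniformly in case (B).

*Trains.* A train of height $\Delta>0$ is an input
$$\Delta\sum_{j\ge j_0}\psi_j(t-s_j),\qquad s_{j_0}\ge1,\qquad s_{j+1}=(1+2/\varepsilon)(s_j+4).$$
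The pause $[s_j+3,s_{j+1}]$ is longer than $2(s_j+4)/\varepsilon$. During it, a common lag $h_1=h_2$ can move smoothly between any two points of $[-1,s_j+3]$ at speed at most $\varepsilon$, starting and ending at rest. The delayed term of (7) vanishes during this move.

*Replay.* A *ramp* is an interval $[\alpha,\beta]$, $\alpha<\beta$, on which $p$ is $C^1$ with $|\dot p|\ge\sigma>0$. Suppose that $b>0$, $s\ge\beta$ and
$$\Delta\le b\sigma\min\{\varepsilon,\beta-\alpha\}. \tag{11}$$
For $t\in[s,s+3]$, define $\theta(t)\in[\alpha,\beta]$ by
$$b\,|p(\theta(t))-p(\alpha)|=\Delta\psi_j(t-s).$$
Then $\dot\theta=\Delta\dot\psi_j/(b|\dot p(\theta)|)$, so $\theta$ is admissible. Also $\theta=\alpha$ near both endpoints. Take $(h_1,h_2)=(\theta,\alpha)$ if $p$ increases on the ramp, and $(\alpha,\theta)$ if it decreases. The delayed term of (7) is then exactly $\Delta\psi_j(t-s)$.

Assume now that (F1) does not occur. We shall produce (F2).

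**Phase I: every complete run whose input is smooth and eventually equal to a train is unbounded.**

Suppose that such a run is bounded, and put $q=ap+u$. By Lemma 2 and the Arzelà–Ascoli theorem, there is an infinite set $S$ of indices along which $q(s_j+\cdot)$ converges uniformly on $[-1,3]$ to a continuous function $q_*$.

In case (B), we may also assume that $(p,z)(s_j+\cdot)$ converges uniformly. Passing to the limit in the integral equations shows that the limit solves
$$\dot p_*=ap_*+\Delta\psi+H(p_*,z_*),\qquad \dot z_*=F(p_*,z_*).$$
It is therefore $C^1$, and so is $q_*=ap_*+H(p_*,z_*)$.

In either case $q_*$ is more regular than $\psi$ at $0$. Hence $\Delta\psi+q_*$ does not vanish identically on $[-1,3]\setminus\{0\}$. Recall that $\dot p=w+q$. After removing finitely many indices from $S$, we obtain a compact interval $J\subset[-1,3]$ of positive length and a number $\sigma>0$ such that
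$$|\dot p|\ge\sigma\quad\text{on }s_j+J,\qquad j\in S .$$
In particular $p\not\to0$. We may also assume that the input equals the train from $s_{\min S}-1$ on.

We now show that this run solves (7) for a suitable plant. Choose $b$ so large that (11) holds for all the ramps $s_j+J$, $j\in S$. Let $T=s_{\min S}+3$, and set
$$\varphi(s)=1+\Gamma s,\qquad h_2(t)=-\tfrac12,\qquad h_1(t)=-\tfrac12+\frac{w(t)}{b\Gamma},\qquad 0\le t\le T .$$
For large $\Gamma$, these lags are admissible, lie in $[-1,0]$, and produce $w$ on $[0,T]$. At time $T$ they are equal and at rest.

In the pause following each pulse $j\in S$, move both lags to the left endpoint of $s_j+J$. Keep them fixed during the other pauses. Replay each pulse after $T$ from the ramp at which the lags currently stand.

The resulting lags are admissible, tend to infinity, and reproduce $w$ exactly. This is (F1), a contradiction.

**Phase II: construction of an unbounded solution for $b=b_0$.**

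Take $\varphi(s)=1+s$, $T_{-1}=-1$, $T_0=0$, $J_0=[-1,0]$ and $h_1(0)=h_2(0)=-1$. Suppose that the solution and the lags are defined up to $T_n$, that the lags are equal and at rest there, and that $J_n\subset[T_{n-1},T_n]$ is a ramp.

If any continuation below becomes unbounded in finite time, we already have (F2). Indeed, we can finish the current move or pulse of the lags and then let both increase slowly to infinity. So assume that this never happens.

Move both lags together to the left endpoint of $J_n$, arriving by a time $s\ge T_n+1$. Choose $\Delta>0$ so small that (11) holds for $J_n$ and $b_0$. Then replay from $J_n$ a train of height $\Delta$ with $s_{j_0}=s$.

We claim that $j_0$ can be chosen so that $p$ is not constant on $[s,s+3]$. Otherwise, for each $j_0$ there is a run, the same up to time $s$, on which
$$p(t)=p(s),\qquad u(t)=-ap(s)-\Delta\psi_{j_0}(t-s),\qquad s\le t\le s+3 . \tag{12}$$

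- In case (B), $p$ determines $z$ and $u$. All the $\psi_j$ would then coincide, which is false.
- In case (A), $p$ determines $k$. The bound on $F$ gives a constant $C$, independent of $j_0$, with $\|z(t)-z(s)\|\le C(t-s)$ for $0\le t-s\le1/C$. So $u(t)\to u(s)$ as $t\downarrow s$, uniformly in $j_0$. This contradicts (12), since $\psi_j(0)=0$ and $\psi_j(1/j)\ge1-1/j$.

With such a $j_0$, the interval $[s,s+3]$ contains a ramp $J_{n+1}$.

By Phase I, the run driven by the whole train is unbounded. Wait until $\|(p,z,k)\|>n$, let $T_{n+1}$ be the end of a later pulse, and discard the run after $T_{n+1}$. This completes the induction step.

We have $T_n\to\infty$, and after time $T_{n+1}$ both lags are at least $\min J_n\ge T_{n-1}$. So the lags tend to infinity, and the solution is unbounded. This is (F2). ∎

**Remark 2.** Each plant (7) is stabilized by $u=-\kappa p$ with a constant $\kappa>a+2|b|$, for all delays in Assumption 1; compare [10]. Thus knowing the order of a stabilizing regulator, which suffices in [3], does not suffice here. Since $a$ and $b_0\neq0$ are arbitrary, the plant in (F2) may even be stable without any control.

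**Remark 3.** Bounded controller variables are essential to the question. The theorem does not exclude laws such as $u=-tp$, whose gain tends to infinity. Also, the delays it produces depend on the controller.

### D. The case of one delay

Model (8) is the scalar plant of [9]. With a single delay we use one further property of the controller.

**Definition 3.** A continuous controller is *offset-free* if there is no bounded run whose input is eventually a nonzero constant and whose $p$ tends to a nonzero limit.

**Theorem 3.** Consider an offset-free continuous controller and the plants (8).

(a) For every $d>1$, (F1) or (F2) occurs with a piecewise $C^1$ delay in $\mathcal D_d$.

(b) If the controller is proportional, (F1) or (F2) occurs with a piecewise $C^1$ delay in $\mathcal D_1$.

In both parts the delay may have downward jumps.

The extra property is mild, as the next lemma shows.

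**Lemma 3.** A continuous controller is offset-free in each of the following cases.

1. Some gain is locally absolutely continuous and satisfies $\dot k_i\ge\gamma(|p|)$ for large $t$, where $\gamma$ is continuous and positive on $(0,\infty)$.
2. The controller is smooth and, for every $z_0$, it is universal for the plants (8) with $\pi\equiv1$.
3. The controller is universal for the scalar plants (2) that satisfy Assumptions 1 and 2 and have delays in $\mathcal D_1$.

Case 1 covers (1), (3) and the rule for the linear gain in [9]. Theorem 3 and Lemma 3 are proved in Appendices A and B.

### E. The sign term, the envelope, and the threshold

Either of the two ingredients of [9], the sign term or the weight $\mu$, removes the obstruction by itself. Part (a) below combines (1) with the two-phase idea of [9]. Part (b) combines the dead zone of [12] with the weight of [10]. We write Sgn for the componentwise sign, with $\operatorname{Sgn}(0)=[-1,1]$.

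**Theorem 4.** Consider the plants (2) under Assumption 1 alone, and let $k(0)>0$.

(a) For every $c>0$, the controller
$$u\in-kp-c\operatorname{Sgn}(p),\qquad \dot k=\|p\|^2 \tag{13}$$
is universal, and $p$ vanishes identically after a finite time.

(b) Let $\mu:[0,\infty)\to[1,\infty)$ be $C^1$, nondecreasing and unbounded, with $\dot\mu/\mu$ bounded. The controller
$$u=-kp,\qquad \dot k=\big(\|p\|-1/\mu(t)\big)_+^2 \tag{14}$$
is universal for the plants whose lags all satisfy $\limsup_{t\to\infty}\mu(t)/\mu(h_l(t))<\infty$.

The proof is in Appendix C. We can now answer Problem 2.

**Corollary 1.** Let $\mathcal P_d$ be the family of scalar plants (2) that satisfy Assumptions 1 and 2 and have all delays in $\mathcal D_d$.

1. A continuous controller universal for $\mathcal P_d$ exists if and only if $d\le1$.
2. A proportional continuous controller universal for $\mathcal P_d$ exists if and only if $d<1$.

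*Proof.* The first statement follows from Theorems 1 and 2.

If $d<1$, then $h_l(t)\ge h_l(0)+(1-d)t$, so (14) with $\mu(t)=1+t$ is universal. If $d\ge1$, a universal controller is offset-free by Lemma 3, and Theorem 3(b) shows that it cannot be proportional. ∎

## III. Outer Synchronization of Complex Networks With Unknown Delays

As in [9], consider the drive network
$$\dot x_i(t)=\bar f(x_i(t))+\sum_{j=1}^Na_{ij}x_j(t)+\sum_{j=1}^Nb_{ij}\,\bar g\big(x_j(t-\pi_{ij}(t))\big),\qquad i=1,\dots,N .$$
The response network has the same equations, with states $y_i$ and an added control $u_i$ at every node. The functions $\bar f,\bar g$ are globally Lipschitz, the delays satisfy Assumption 1, and the coupling matrices are arbitrary. Put $e_i=y_i-x_i$.

**Corollary 2.** Let $\dot k=\sum_i\|e_i\|^2$ and $k(0)>0$.

1. Suppose that all $\pi_{ij}\in\mathcal D_1$. Suppose also that either $\bar g$ is linear, or $\bar g$ has a Lipschitz Jacobian and the velocities $\dot x_j$ are bounded. Then
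$$u_i=-k(2e_i+z_i),\qquad \dot z_i=ke_i$$
gives $e_i\to0$, with $k$ and $z_i$ bounded.
2. Without these extra conditions, $u_i\in-ke_i-c\operatorname{Sgn}(e_i)$ with any $c>0$ gives $e_i\equiv0$ after a finite time, with $k$ bounded.

*Proof.* The stacked error satisfies (2) and Assumption 1, with $\nu=N^2$. This gives the second statement by Theorem 4(a).

For $v=\bar g(x_j+e_j)-\bar g(x_j)$ we have
$$\dot v=D\bar g(x_j+e_j)\,\dot e_j+\big[D\bar g(x_j+e_j)-D\bar g(x_j)\big]\dot x_j .$$
Under either hypothesis of the first statement, this is bounded by a constant times $\|e_j\|+\|\dot e_j\|$. So Assumption 2 holds, and Theorem 1 applies. ∎

**Remark 4.** For one scalar node with linear $\bar f$ and $\bar g$, the error equation is (8). By Theorem 3, no offset-free continuous controller extends the first statement to $\mathcal D_d$ with $d>1$.

## IV. An Example

Take the coefficients of Example 1 in [9], with a longer delay:
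$$\dot p(t)=p(t)+2p\big(\sqrt{1+t}-1\big)+u(t),\qquad p(0)>0 .$$
The delay is analytic and $\tfrac12\le\dot\pi<1$. Nevertheless, the classical rule (1) has an unbounded gain.

To see this, suppose that $k\le\bar k$. The solution is then global and positive. Choose $T$ with $2(1+T)^{1/4}\ge\bar k$. Choose $\delta>0$ such that $q(t)=\delta(1+t)^{-1/2}$ lies strictly below $p$ on $[0,T]$. Note that $q(\sqrt{1+t}-1)=(1+t)^{1/4}q(t)$.

At a first time $t>T$ with $p(t)=q(t)$, we would have
$$\dot p(t)\ge\big(1-\bar k+2(1+t)^{1/4}\big)q(t)>0>\dot q(t),$$
which is impossible. Hence $p>q$ for all time, and $k(t)\ge k(0)+\delta^2\log(1+t)$. This contradicts $k\le\bar k$.

Both (3) and (13) stabilize this plant with bounded gain, without using its delay. So does (14) with $\mu(t)=1+\log(1+t)$, a weight matched to the delay.

## V. Conclusion

For fully actuated plants under Assumptions 1 and 2, with unknown coefficients and delays of unknown size, continuous adaptive control with bounded variables succeeds when the delays preserve order. At the boundary $\dot\pi\le1$, the control must be able to remain nonzero at zero error, and an adaptive PI controller suffices. Under any weaker rate bound, every continuous controller fails on some scalar linear plant. The sign term of [9] therefore does more than shorten the convergence time: without an envelope, it makes convergence with bounded gains possible.

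Theorem 2 uses two $C^1$ delays, while Theorem 3 uses one delay with jumps. We leave open whether a single continuous delay is enough for the impossibility.

## Appendix A: Proof of Theorem 3

Inputs are taken right-continuous. Assume that (F1) does not occur in the stated class of delays. If a run of the plant $b=b_0$ constructed below becomes unbounded at a finite time, then (F2) holds, since we may set $h(t)=t$ from that time on. We therefore assume that this never happens.

**Recording.** Any piecewise continuous input on $[0,T)$ can be produced from the initial function, for any $b\ne0$. Map its finitely many continuity intervals affinely, and in order, onto subintervals of $[-1,-1/2]$ with disjoint closures. This defines an increasing lag $h$. Put $\varphi(h(t))=w(t)/b$, and extend $\varphi$ continuously to $[-1,0]$ with $\varphi(0)=1$.

**Constant inputs.** We claim that every bounded run with $w\equiv w_0\ne0$ eventually satisfies
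$$p\to0,\qquad \dot p\to0 . \tag{15}$$
This is in the spirit of the internal model principle [18].

If $p$ does not converge, it takes some value $r\ne0$ at times $t_1<t_2<\cdots\to\infty$, where we may assume $w\equiv w_0$ on $[t_1,\infty)$. Put $b=w_0/r$, record the input on $[0,t_1)$, and set $h=t_j$ on $[t_j,t_{j+1})$. The run then solves (8) with a delay in $\mathcal D_1$, which is (F1).

So $p$ converges, and its limit is zero because the controller is offset-free. Lemma 2 and Barbălat's lemma give $\dot p\to0$.

**Proof of (b).** For a proportional controller, (15) gives $u\to0$, and then (10) gives $w_0=0$. Hence every complete run whose input is eventually a nonzero constant is unbounded.

Take $b=b_0$ and $t_0=0$. Given $t_n$ with $p(t_n)\ne0$, hold $h=t_n$ until $\|(p,z,k)\|>n$. Then choose a later time $t_{n+1}\ge t_n+1$ with $p(t_{n+1})\ne0$. Such a time exists, since $p\equiv0$ on an interval would force $u=0$ and $w=0$ there. Setting $h=t_n$ on $[t_n,t_{n+1})$ for all $n$ gives (F2).

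**Proof of (a).** Put $\varepsilon=d-1$, $b=b_0$, $\varphi(s)=e^s$ and $T_0=0$. At stage $n$, we are given a solution up to $T_n$ and a ramp $[\alpha,\beta]\subset[-1,T_n]$ on which $p\ne0$, with $h\le\alpha$ on $[0,T_n)$. The first ramp is $[-1,0]$.

Let $w_0=b_0p(\alpha)$ and $w_1=b_0p(\beta)$, and let $I$ be the closed interval between them. Then $w_0\ne w_1$ and $0\notin I$.

A *kick* at time $s$ is the following motion of the lag. It jumps from $\alpha$ to $\beta$, stays there until $s+1$, returns to $\alpha$ with slope $-\varepsilon$, and remains at $\alpha$. The resulting input takes values in $I$. Between consecutive kick times it is Lipschitz with a fixed constant $L_w$.

Set $h=\alpha$ from time $T_n$, and kick at $s_1=T_n+1$. After the $j$th kick, consider a complete continuation with no further kicks. If it is unbounded, keep it and stop. Otherwise, use (15) to choose a time $s_{j+1}\ge s_j+2$, later than the return of the lag to $\alpha$, with
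$$|p(s_{j+1})|+|\dot p(s_{j+1}^-)|\le\frac1{j+1},$$
and kick there.

We claim that the resulting run is unbounded even if there are infinitely many kicks. Suppose that it is bounded. Put $\Delta=|w_1-w_0|$ and $\varsigma=\operatorname{sign}(w_1-w_0)$. On $(s_j,s_j+1]$,
$$\dot p(t)=(w_1-w_0)+\dot p(s_j^-)+(ap+u)(t)-(ap+u)(s_j).$$
By Lemma 2 there is $\tau\in(0,1]$ such that $\varsigma\dot p\ge\Delta/2$ on $J_j=[s_j,s_j+\tau]$ for all large $j$, with a right derivative at $s_j$. Consequently $\varsigma p(J_j)\supset[1/j,\Delta\tau/4]$ for large $j$.

Choose the sign and size of a new coefficient $\tilde b$ so that
$$\varsigma I/\tilde b\subset(0,\Delta\tau/4],\qquad \frac{2L_w}{|\tilde b|\Delta}\le\varepsilon .$$
Then there is $j_1$ such that $I/\tilde b\subset p(J_j)$, and the slope bound holds, for all $j\ge j_1$. Record the input on $[0,s_{j_1+1})$ with coefficient $\tilde b$, and define
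$$\tilde h(t)=(p|_{J_j})^{-1}\big(w(t)/\tilde b\big),\qquad t\in[s_{j+1},s_{j+2}),\quad j\ge j_1 .$$
This lag is piecewise $C^1$ and is $\varepsilon$-Lipschitz on each displayed interval. It jumps only upwards, satisfies $\tilde h(t)\le t$, and tends to infinity. The run therefore solves (8) with coefficient $\tilde b$ and a delay in $\mathcal D_d$. Since $|p(s_j+\tau)|\ge\Delta\tau/4$ for large $j$, this is (F1). The contradiction proves the claim.

Cut the unbounded run at a time $T_{n+1}\ge T_n+2$ with $\|(p,z,k)(T_{n+1})\|>n$. At $s_1$, the derivative $\dot p$ jumps by $w_1-w_0\ne0$. Hence $[T_n,T_n+2]$ contains a ramp on which $p\ne0$. Its left endpoint is at least $T_n\ge\beta$, so it can serve for stage $n+1$.

The lag obtained from all the stages tends to infinity, its delay lies in $\mathcal D_d$, and the solution is unbounded. This is (F2). ∎

## Appendix B: Proof of Lemma 3

Suppose that a bounded run has $w\equiv w_0\ne0$ eventually and $p\to r\ne0$.

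In case 1, $k_i\to\infty$, a contradiction.

In case 2, the run eventually solves an autonomous $C^1$ equation. Its $\omega$-limit set is nonempty, invariant and contained in $\{p=r\}$. An orbit in that set solves (8) with $b=w_0/r$, $\pi\equiv1$ and $\varphi\equiv r$. This contradicts universality from every $z_0$.

In case 3, choose $T>0$ such that $w\equiv w_0$ and $|p-r|\le|r|/4$ on $[T,\infty)$. Take $b\ge4\sup|w|/|r|$, and choose a globally Lipschitz function $g$ with
$$g(x)=bx\ \text{ for }|x|\le|r|/4,\qquad g(x)=w_0\ \text{ for }|x-r|\le|r|/4 .$$
Record the input on $[0,T)$ as in Appendix A, and put $h(t)=t$ afterwards. The run solves $\dot p=ap+g(p(h(t)))+u$ with a delay in $\mathcal D_1$. This again contradicts universality. ∎

## Appendix C: Proof of Theorem 4

Put $c=0$ in part (b). At almost every time with $p\ne0$,
$$\frac{d}{dt}\|p\|\le-k\|p\|+\|f+w\|-c . \tag{16}$$

**Phase I: boundedness of $p$.** By (16),
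$$\|p(t)\|\le e^{-k(T)(t-T)}\|p(T)\|+\frac{\Lambda M(t)}{k(T)},\qquad t\ge T . \tag{17}$$
If $k(T)\ge2\Lambda$ for some $T$, this bounds $M$, as in the proof of Theorem 1. Otherwise $k$ is bounded and $\|\dot p\|\le CM(t)$. Since $\dot k\ge(\|p\|-1)_+^2$ for both rules, Lemma 1 applies. Thus $p$ is bounded and the solution is global.

**Phase II for (a).** If $k\to\infty$, then (17) gives $p\to0$. If $k$ is bounded, Barbălat's lemma gives the same conclusion.

Since $h_l\to\infty$, we eventually have $\|f+w\|\le c/2$. By (16), $\|p\|$ then decreases at rate at least $c/2$ while it is positive. So $p$ reaches zero in finite time and stays there, and $k$ becomes constant.

**Phase II for (b).** Suppose that $k\to\infty$. Put $V=\mu\|p\|$ and $W(t)=\sup_{0\le s\le t}V(s)$. There is a constant $B$ such that $\dot\mu\le B\mu$ and $\mu(t)\le B\mu(h_l(t))$ for large $t$. For almost all such $t$,
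$$\dot V\le(B+L-k)V+\nu LB\,W(t).$$
Hence, for large $T$ and $\lambda=k(T)-B-L$,
$$V(t)\le e^{-\lambda(t-T)}V(T)+\frac{\nu LB}{\lambda}W(t),\qquad t\ge T .$$
Taking $\lambda\ge2\nu LB$ shows that $W$ is bounded. Letting $t\to\infty$ and then $T\to\infty$ gives $V\to0$. So $\dot k=0$ eventually, a contradiction.

Therefore $k$ is bounded. The function $(\|p\|-1/\mu)_+^2$ is integrable and uniformly continuous, so it tends to zero. Since $\mu\to\infty$, we get $p\to0$. ∎
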